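\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\ii}{{\mathrm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Concentration of the spectral measure of large Wishart matrices
with stationary Gaussian rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sample covariance matrix of $m$ consecutive observations of an
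$n$-dimensional stationary Gaussian process. For every test function of bounded
variation, we show that its spectral measure concentrates at the rate known for
independent observations, up to a factor of order $\log(2mn)$ in the exponent.
Nothing is assumed about the covariance function. Under conditions on the
innovations, we also treat non-Gaussian linear processes whose coefficients are
merely square summable.
\end{abstract}

\section{Introduction}

Let $X$ be a random $m\times n$ matrix, and let $F_S$ be the distribution
function of the eigenvalues of $S=X'X/m$. Guntuboyina and
Leeb~\citep[Theorem~1(ii)]{GL} proved that
\begin{equation}\label{gl}
\P\left(|F_S(\lambda)-\E F_S(\lambda)|\geq\epsilon\right)
\quad\leq\quad 2\exp\left[-2n^2\epsilon^2/m\right]
\end{equation}
whenever the rows of $X$ are independent. In this paper we show that, for
Gaussian data, stationarity can take the place of independence. If the rows are
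consecutive observations of a stationary Gaussian process, then \eqref{gl}
remains true once the exponent is divided by a universal multiple of
$\log(2mn)$; see Theorem~\ref{main}. The process may have long memory or a
singular spectrum, it need not be ergodic, and its coordinates may have any
sizes and any correlations. The exponent is optimal up to the logarithm when
$m=O(n)$, and neither stationarity nor Gaussianity can simply be dropped. The
result follows from a general inequality, Theorem~\ref{curve}. Non-Gaussian
linear processes of infinite order are considered in Theorem~\ref{linear}, which
requires either smooth test functions and moment bounds, or innovations whose
coordinates are independent sums of a bounded and a Gaussian variable.

Earlier extensions of \eqref{gl} to time series restrict the memory of the
process. Moving averages of fixed order are discussed
in~\citep[Example~8]{GL}. Banna, Merlev\`ede and Peligrad~\citep{BMP} give a
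version for matrices whose rows have a finite range of dependence. For a moving
average of order $q$, with $m$ proportional to $n$, Liu, Aue and
Paul~\citep{LAP} obtain concentration of the Stieltjes transform with an
exponent of order $n/q$. They reach processes of infinite order by truncation,
under summability conditions on the coefficients. Pfaffel and
Schlemm~\citep{PS} and Merlev\`ede and Peligrad~\citep{MP}, the latter allowing
for long memory, take the coordinate processes to be independent of each other,
so that \eqref{gl} applies to $X'$. A second approach uses concentration of
Lipschitz functions of the entries; see Guionnet and Zeitouni~\citep{GZ} and
Chouard~\citep{Ch}. Its bounds depend on the scale of the entries, and they
extend to distribution functions under a regularity condition on the mean or
limiting distribution, as in Bobkov and G\"otze~\citep{BG}. We know of no
earlier bound that is uniform over all covariance functions.

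A stationary Gaussian process is a sum of independent contributions from
disjoint frequency bands, and a narrow band contributes a matrix that is close
to one of small rank. This suggests treating the bands like independent rows.
However, the approximation error is small only in comparison with the
contribution of the band, which can exceed the eigenvalues being counted by an
arbitrarily large factor. We therefore split the frequencies into just two
groups, in a way adapted to a suitable rescaling of the problem, control the
error through a determinant, and iterate. The rescaling is a diagonal similarity
of the kind used in control theory by Doyle~\citep{Do}. We obtain it from the
stable polynomial method of Gurvits~\citep{Gu}, as developed by Anari and Oveis
Gharan~\citep{AO} and by Straszak and Vishnoi~\citep{SV}. The splitting uses the
far-field expansion of the fast multipole method~\citep{GR} and Har-Peled's
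construction of a separating circle~\citep{HP}. The use of a lower bound on a
determinant to count eigenvalues is in the spirit of Craig and
Simon~\citep{CS}.

\section{Results}

For a symmetric $n\times n$ matrix $S$ and a function $f:\R\to\R$, we set
$F_S(f)=n^{-1}\tr f(S)$, and we let $F_S(\lambda)$ be the proportion of
eigenvalues of $S$ that are at most $\lambda$. The total variation of $f$ on
$\R$ is denoted by $V_f$. We write $A'$, $A^*$, $\|A\|$ and $\|A\|_F$ for the
transpose, the conjugate transpose, the operator norm and the Frobenius norm of
a matrix $A$. Unless stated otherwise, $c$ and $C$ are positive universal
constants whose values may change from one occurrence to the next.

Our main result places no condition on the mean or on the covariance function
of the process.

\begin{theorem}\label{main}
Let $(Y_t)_{t\in\Z}$ be a stationary Gaussian process with values in $\R^n$,
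and let $Y$ be the $m\times n$ matrix with rows $Y_1',\dots,Y_m'$. Let $X=Y$ or,
more generally, $X=\Psi Y$ for a fixed real $m\times m$ matrix $\Psi$. Set
$S=X'X/m$.
\begin{itemize}
\item[(i)] If $f$ is of bounded variation on $\R$, then, for each $\epsilon>0$,
\begin{equation}\label{main.1}
\P\left(|F_S(f)-\E F_S(f)|\geq\epsilon\right)\quad\leq\quad
2\exp\left[-\frac{n^2}{m\log(2mn)}\,\frac{c\,\epsilon^2}{V_f^2}\right].
\end{equation}
\item[(ii)] For each $\epsilon>0$,
\begin{equation}\label{main.2}
\P\left(\|F_S-\E F_S\|_\infty\geq\epsilon\right)\quad\leq\quad
\frac{8}{\epsilon}\exp\left[-\frac{c\,n^2\epsilon^2}{m\log(2mn)}\right].
\end{equation}
\end{itemize}
\end{theorem}

In particular, if $n\to\infty$ and $m=O(n)$, then
$\|F_S-\E F_S\|_\infty=O(n^{-1/2}\log n)$ almost surely, no matter how the
process changes with $n$. The next example shows that, in this regime, only the
constant and the logarithm in \eqref{main.1} can be improved. We do not know
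whether the logarithm is needed.

\begin{example}\label{sharp}
Let $m\geq3$, $n\geq2$ and $k=\lfloor\min(m-1,n)/2\rfloor$. Let
$g_1,\dots,g_k$ be complex random variables whose real and imaginary parts are
independent and standard normal. Take the first $2k$ coordinates of $Y_t$ to be
the real and imaginary parts of $g_je^{2\pi\ii jt/m}$, $1\leq j\leq k$, and set
the other coordinates to zero. This process is stationary and Gaussian. The
columns of $X=Y$ are orthogonal, and the nonzero eigenvalues of $S$ are the
independent standard exponential variables $|g_j|^2/2$, each taken twice. Hence
$n(1-F_S(\log2))/2$ is binomial with parameters $k$ and $1/2$. If $m=O(n)$, then
$k$ is of order $m$, and the deviations of $F_S(\log 2)$ have an exponent of
order $n^2\epsilon^2/m$.
\end{example}

Neither hypothesis of Theorem~\ref{main} is sufficient by itself.

\begin{example}\label{fail}
Let $m=n$. The matrix $X=gI$, with $g$ standard normal, is Gaussian, and for a
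suitable $\lambda$ the variable $F_S(\lambda)$ equals $0$ or $1$ with
probability $1/2$ each. Next, let $X_{t,a}=Z_{t-a}$, where the $Z_s$ are
independent Bernoulli variables with mean $1/n$. The rows now form a stationary
moving average with bounded innovations. With probability tending to $e^{-2}$
we have $X=0$, so that $F_S(0)=1$. With probability also tending to $e^{-2}$,
exactly one $Z_s$ with $|s|<n$ is nonzero and its index satisfies $|s|\leq n/2$.
In that case $F_S(0)\leq1/2$.
\end{example}

The matrix $\Psi$ brings many non-stationary models within the scope of the
theorem.

\begin{example}\label{unit}
If $\Psi$ is the lower triangular matrix of ones, then the rows of $X$ follow an
arbitrary Gaussian process with stationary increments that starts at zero. This
includes multivariate fractional Brownian motion and cointegrated processes with
unit roots. Powers of this matrix give integration of higher order. If $\Psi$ is
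an orthogonal projection, then $S$ is the covariance matrix of the residuals
from a regression on fixed regressors, such as a trend. A diagonal $\Psi$
accounts for tapering or for observations missing at fixed times.
\end{example}

We deduce Theorem~\ref{main} from a result on sums of independent matrices whose
column directions lie on a polynomial curve. For $0<\kappa\leq1$ and a real
matrix $X$, put
\begin{equation}\label{phi}
\varphi(x)=\frac12+\frac1\pi\arctan\frac{x-1}{\kappa},
\qquad\qquad \Phi(X)=\tr\varphi(X'X).
\end{equation}
Thus $\Phi(X)$ counts the eigenvalues of $X'X$ that exceed $1$, at resolution
$\kappa$.

\begin{theorem}\label{curve}
Fix a real $m\times n$ matrix $A$, points $\zeta_1,\dots,\zeta_J\in\C$, vectors
$v_1,\dots,v_J\in\C^n$, and a polynomial map $u:\C\to\C^m$ of degree less than
$d$. Let
\begin{equation}\label{model}
X\quad=\quad A+\re\sum_{j=1}^J\xi_j\,u(\zeta_j)\,v_j^*,
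\end{equation}
where the $2J$ variables $\re\xi_j$, $\im\xi_j$ are independent, take values in
$[-1,1]$, and have densities bounded by $K\geq1$. For each real $\theta$, we
then have
$$
\E\exp\left[\theta\left(\Phi(X)-\E\Phi(X)\right)\right]
\quad\leq\quad\exp\left[C\,\theta^2\,d\,\log(4JK/\kappa)\right].
$$
\end{theorem}

The bound does not depend on $A$, on the points, or on the sizes of the
summands. It should be compared with what follows from the rank inequality
alone, which we recall from Bai~\citep[Lemma~2.6]{Bai} and the proof of
Theorem~5 in~\citep{GL}.

\begin{lemma}\label{rank}
If $X$ and $\tilde X$ are real $m\times n$ matrices and $f$ is of bounded
variation on $\R$, then
$|\tr f(X'X)-\tr f(\tilde X'\tilde X)|\leq V_f\rank(X-\tilde X)$.
\end{lemma}

In \eqref{model}, each summand has rank at most $2$ and their sum has rank at
most $2d$. Lemma~\ref{rank} and the bounded difference inequality therefore give
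a variance of order $\min(J,d^2)$. Theorem~\ref{curve} reduces this to $d$ times
a logarithm. For time series we shall have $d=m$ and $J=mn^2+1$.

We close this section with non-Gaussian processes. Part (i) below is elementary
and allows for dependence within each innovation. Part (ii) relies on
Theorem~\ref{curve}. Neither part requires any decay of the coefficients beyond
square summability.

\begin{theorem}\label{linear}
Let $X$ have rows $(\sum_{j\in\Z}B_jZ_{t-j})'$, $t=1,\dots,m$, where the $Z_s$
are independent centered $p$-vectors and the $B_j$ are fixed $n\times p$
matrices with $\sum_j\|B_j\|_F^2<\infty$. Set $S=X'X/m$.
\begin{itemize}
\item[(i)] Suppose that $\sum_j\|B_j\|_F^2\leq n$ and that
$\E(a'Z_s)^4\leq K^4$ for all $s$ and all unit vectors $a$. If the first two
derivatives of $x\mapsto f(x^2)$ exist and are bounded in absolute value by $L$,
then
$$
\Var F_S(f)\quad\leq\quad 5L^2\left(\frac{K^2}{n}+\frac{K^4}{m}\right).
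$$
\item[(ii)] Suppose that $Z_{s,i}=R_{s,i}+\sigma G_{s,i}$ with $\sigma>0$, where
the $R_{s,i}$ take values in $[-1,1]$, the $G_{s,i}$ are standard normal, and
all these variables are independent. Then \eqref{main.1} holds for each $f$ of
bounded variation, and \eqref{main.2} holds as well, with $c$ depending only on
$\sigma$.
\end{itemize}
\end{theorem}

\begin{appendix}

\section{Proofs}

We begin with Theorem~\ref{curve}, and then derive Theorem~\ref{main} and
Theorem~\ref{linear}. For a bounded random variable $Z$, let $\tau(Z)$ be the
smallest $\tau\geq0$ such that $\E e^{\theta(Z-\E Z)}\leq e^{\theta^2\tau^2/2}$
for all real $\theta$. We use the following standard facts; cf.~\citep{BLM,BK}.
The functional $\tau$ is a seminorm, and a bound on it is preserved under
averaging and under bounded convergence in probability. We have
$\Var Z\leq\tau(Z)^2$ and $\P(|Z-\E Z|\geq t)\leq2\exp[-t^2/(2\tau(Z)^2)]$.
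Conversely, if $\P(|Z-a|\geq t)\leq C\exp[-t^2/b^2]$ for some number $a$ and all
$t>0$, then $\tau(Z)\leq Cb$. In particular,
\begin{equation}\label{rare}
|Z|\leq b\ \text{ and }\ \P(|Z|>a)\leq e^{-s}\qquad\text{imply}\qquad
\tau(Z)\leq C\left(a+b/\sqrt s\right).
\end{equation}
Finally, let $X_1$ and $X_2$ be independent. Conditioning on $X_2$, and then
averaging over $X_1$, shows that
\begin{equation}\label{tensor}
\tau(g(X_1,X_2))^2\quad\leq\quad
\sup_{x_2}\tau(g(X_1,x_2))^2+\sup_{x_1}\tau(g(x_1,X_2))^2 .
\end{equation}

Our first lemma says that, after a diagonal similarity, all minors of a matrix
are controlled by its principal minors. Its proof is a variant of the argument
in~\citep{AO}. We write $M_{\cI,\cJ}$ for the minor of $M$ with row set $\cI$
and column set $\cJ$, where $|\cI|=|\cJ|$; the empty minor equals $1$. For a
vector $w$, we put $w(\cI)=\sum_{i\in\cI}w_i$. A polynomial is called stable if
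it does not vanish when all its variables have positive imaginary part.
Identifying two variables, differentiating, or giving a variable a real value
turns a stable polynomial into one that is stable or identically zero;
see~\citep[Lemma~2.4]{Wa}.

\begin{lemma}\label{scale}
Let $M$ be a complex $k\times k$ matrix and let $H\subset\{1,\dots,k\}$. Suppose
that the columns indexed by $H$ have rank at most $r$, and that the rows indexed
by the complement of $H$ have rank at most $r$. Then there is a $w\in\R^k$ such
that, for all $\cI$ and $\cJ$,
\begin{equation}\label{scale.1}
|M_{\cI,\cJ}|^2e^{w(\cJ)-w(\cI)}\quad\leq\quad
e\,k^{2r}\sum_{\mathcal L}|M_{\mathcal L,\mathcal L}|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be the minimum over $w$ of the maximum of
$\log|M_{\cI,\cJ}|^2+w(\cJ)-w(\cI)$ over all nonzero minors. This is a linear
program, and the empty minor shows that it is bounded below. Hence the minimum
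is attained. By duality, there is a probability distribution on the pairs
$(\cI,\cJ)$ with $M_{\cI,\cJ}\neq0$ under which $\log|M_{\cI,\cJ}|^2$ has mean
$\gamma$, and under which the events $\{i\in\cI\}$ and $\{i\in\cJ\}$ have the
same probability $\alpha_i$ for each $i$. Every such pair satisfies
$|\cJ\cap H|\leq r$ and $|\cI\setminus H|\leq r$, so that $\sum_i\alpha_i\leq2r$.

By the Cauchy--Binet formula,
$$
p_0(x,y)\ :=\ \det\left(\diag(x)+M\diag(y)M^*\right)
\ =\ \sum_{\cI,\cJ}|M_{\cI,\cJ}|^2\prod_{i\notin\cI}x_i\prod_{i\in\cJ}y_i .
$$
This polynomial is stable, because a matrix with positive definite imaginary
part is invertible. For nonnegative arguments, the sum is at least any weighted
geometric mean of its terms. Therefore
$p_0\geq e^\gamma\prod_ix_i^{1-\alpha_i}y_i^{\alpha_i}$, where $0^0=1$.

For $i=1,\dots,k$, write $p_{i-1}=a_0+a_1x_i+a_2y_i+a_3x_iy_i$ and define
$p_i=a_1+a_2$. We obtain $p_i$ by setting $y_i=x_i$, differentiating, and
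setting $x_i=0$, so $p_i$ is stable or zero. Now fix nonnegative values of the
variables with indices above $i$. Then $a_0a_3\leq a_1a_2$. Indeed, otherwise
$x\mapsto-(a_0+a_1x)/(a_2+a_3x)$ would map the upper half-plane to itself, which
contradicts stability. Put $\alpha=\alpha_i$ and
$h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$, and suppose that
$p_{i-1}\geq b\,x_i^{1-\alpha}y_i^\alpha$ for all $x_i,y_i\geq0$. Take
$(x_i,y_i)=s(1-\alpha,\alpha)$, divide by $s$, and take the infimum over $s>0$.
This gives
\begin{align*}
b\,e^{-h(\alpha)}
&\ \leq\ (1-\alpha)a_1+\alpha a_2+2\sqrt{\alpha(1-\alpha)a_0a_3}\\
&\ \leq\ \left(\sqrt{(1-\alpha)a_1}+\sqrt{\alpha a_2}\right)^2\ \leq\ p_i .
\end{align*}
By induction, $p_k\geq\exp[\gamma-\sum_ih(\alpha_i)]$. The number $p_k$ collects
the monomials of $p_0$ that contain exactly one of $x_i$ and $y_i$ for each $i$,
so that $p_k=\sum_{\mathcal L}|M_{\mathcal L,\mathcal L}|^2$. Finally,
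$h(\alpha)\leq\alpha\log(e/\alpha)\leq1/k+\alpha\log k$, and hence
$\sum_ih(\alpha_i)\leq1+2r\log k$.
\end{proof}

For a complex matrix $X$, put $\Delta(X)=\det(I+X^*X)$. By the Cauchy--Binet
formula, $\det(I+X_2^*X_1)$ is the inner product of the vectors of all minors of
$X_1$ and of $X_2$. In particular, $\Delta(X)$ is the squared length of the
vector of all minors of $X$.

\begin{lemma}\label{full}
Let $A$ be a real $m\times n$ matrix. Let $U=(U_0,\overline{U_0})$ and
$V=(V_0,\overline{V_0})$, where $U_0$ is $m\times J$ and $V_0$ is $n\times J$,
and suppose that $\rank U\leq r$ for an integer $r$ with $1\leq r\leq2J$. Let
$\Delta_*$ be the maximum of $\Delta(A+UTV^*)$ over all diagonal matrices $T$
with entries of modulus at most $1$. Then there is a positive diagonal matrix
$D=\diag(D_1,\dots,D_J,D_1,\dots,D_J)$ such that
$$
\Delta(A+UDTD^{-1}V^*)\quad\leq\quad(4J)^{8r}\Delta_*
$$
for every $T$, diagonal or not, with entries of modulus at most $2$.
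\end{lemma}

\begin{proof}
Define the $4J\times4J$ matrix
$$
M\quad=\quad\begin{pmatrix}0&V^*\\U^*&0\end{pmatrix}
\begin{pmatrix}I&A\\-A'&I\end{pmatrix}^{-1}
\begin{pmatrix}U&0\\0&-V\end{pmatrix}.
$$
For $X_l=A+UT_lV^*$, $l=1,2$, we have
\begin{equation}\label{full.1}
\det(I+X_2^*X_1)\ =\ \det\begin{pmatrix}I&X_1\\-X_2^*&I\end{pmatrix}
\ =\ \Delta(A)\det\left(I+\diag(T_1,T_2^*)M\right).
\end{equation}
If $T_1$ and $T_2$ are diagonal and unitary, the left-hand side has modulus at
most $\Delta_*$ by the Cauchy--Schwarz inequality. The last determinant is then
a polynomial in the diagonal entries whose coefficients are the principal minors
of $M$. Parseval's identity gives
$\sum_{\mathcal L}|M_{\mathcal L,\mathcal L}|^2\leq(\Delta_*/\Delta(A))^2$.

Lemma~\ref{scale} applies to $M$ with $H=\{1,\dots,2J\}$. Split the indices into
four consecutive blocks of length $J$. Reordering the blocks of rows and of
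columns as $(3,4,1,2)$ turns $M$ into $M^*$, and reordering them as $(2,1,4,3)$
turns $M$ into $\overline M$. The convex set of vectors $w=(w_1,w_2,w_3,w_4)$
that satisfy \eqref{scale.1} is therefore invariant under
$w\mapsto-(w_3,w_4,w_1,w_2)$ and under $w\mapsto(w_2,w_1,w_4,w_3)$. By
averaging, it contains a vector of the form $w=(w_0,w_0,-w_0,-w_0)$. Define $D$
by $\diag(D,D^{-1})=\diag(e^{w/2})$. Then all minors of
$\hat M=\diag(D^{-1},D)\,M\diag(D,D^{-1})$ have modulus at most
$\sqrt e\,(4J)^r\Delta_*/\Delta(A)$.

Put $\hat T=\diag(T,T^*)$. With $T_1=T_2=DTD^{-1}$, the identity \eqref{full.1}
becomes
$$
\Delta(A+UDTD^{-1}V^*)\ =\ \Delta(A)\det(I+\hat T\hat M)
\ =\ \Delta(A)\sum_{\cI,\cJ}\hat T_{\cJ,\cI}\,\hat M_{\cI,\cJ}.
$$
As $\hat T$ is block diagonal, a nonzero term has
$|\cI\cap H|=|\cJ\cap H|\leq r$ and $|\cJ\setminus H|=|\cI\setminus H|\leq r$.
There are at most $(4J)^{4r}$ such terms, and in each of them
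$|\hat T_{\cJ,\cI}|\leq(2r)^{2r}\leq(4J)^{2r}$. The claim follows.
\end{proof}

We also need to know that a polynomial of small degree in each variable is
rarely small.

\begin{lemma}\label{small}
Let $P$ be a nonzero complex polynomial in $k$ variables, of total degree at
most $r$, $r\geq1$, and of degree at most $2$ in each variable. Let $\|P\|$ be
the largest modulus of its coefficients. If $Z_1,\dots,Z_k$ are independent,
take values in $[-1,1]$, and have densities bounded by $K\geq1$, then
$$
\E|P(Z_1,\dots,Z_k)|^{-1/4}\quad\leq\quad(CkK)^r\|P\|^{-1/4}.
$$
\end{lemma}

\begin{proof}
For every $z\in\C$ we have $\E|Z_i-z|^{-1/2}\leq CK\max(1,|z|)^{-1/2}$.
Factoring and the Cauchy--Schwarz inequality then give
$\E|Q(Z_i)|^{-1/4}\leq CK\|Q\|^{-1/4}$ for every univariate $Q$ of degree at
most $2$.

Write $P=\sum_\nu c_\nu x^\nu$, and choose $\nu$ to maximize
$(3k)^{|\nu|}|c_\nu|$. Then $|c_\nu|\geq(3k)^{-r}\|P\|$. Apply the univariate
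bound in turn to each variable $x_i$ with $\nu_i>0$, each time bounding $\|Q\|$
from below by the modulus of the coefficient of $x_i^{\nu_i}$. This gives
$\E|P(Z)|^{-1/4}\leq(CK)^r\,\E|P_\nu(Z)|^{-1/4}$. Here
$P_\nu=\sum_\mu c_{\nu+\mu}x^\mu$, where the sum extends over those $\mu$ whose
support is disjoint from that of $\nu$. By the choice of $\nu$, we have
$|P_\nu-c_\nu|\leq|c_\nu|\sum_{l\geq1}k^l(3k)^{-l}=|c_\nu|/2$ on $[-1,1]^k$.
Hence $|P_\nu(Z)|\geq(3k)^{-r}\|P\|/2$.
\end{proof}

The next result is the main step. It replaces the curve $u$ by two curves whose
degrees add up to little more than $d$, with little effect on $\Phi$. From now
on, we write $\Lambda=\log(4JK/\kappa)$.

\begin{proposition}\label{split}
In the setting of Theorem~\ref{curve}, suppose that $d>10$ and that the points
$\zeta_j$ take at least $d$ distinct values. Let $q$ and $h$ be positive
integers. Then there are a partition $\{1,\dots,J\}=\cJ_1\cup\cJ_2$, vectors
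$\tilde v_j\in\C^n$, and polynomial maps $u_l$ of degree less than $d_l$,
$l=1,2$, with
\begin{equation}\label{split.1}
\max(d_1,d_2)\leq0.9\,d+h,\qquad\qquad d_1+d_2\leq d+d/q+2h,
\end{equation}
that have the following property. Put
$X_l=\re\sum_{j\in\cJ_l}\xi_ju_l(\zeta_j)\tilde v_j^*$ and
$\tilde X=A+X_1+X_2$. Then $|\Phi(X)-\Phi(\tilde X)|\leq2d$, and
\begin{equation}\label{split.2}
\P\left(|\Phi(X)-\Phi(\tilde X)|>Csq/h\right)\quad\leq\quad e^{-s}
\qquad\text{for each } s\geq d\Lambda .
\end{equation}
\end{proposition}

\begin{proof}
Let $U_0$ have columns $u(\zeta_j)$, and let $V_0$ have columns $v_j$. Take $U$,
$V$, $\Delta_*$ and $D$ from Lemma~\ref{full}, with $r=2d$. Then
$X=A+U\Xi V^*$, where $\Xi=\frac12\diag(\xi,\bar\xi)$.

\medskip\noindent
\emph{Step 1: Nodes and a separating circle.}
Choose indices $j_1,\dots,j_d$ that maximize
$\prod_kD_{j_k}\prod_{k<l}|\zeta_{j_k}-\zeta_{j_l}|$. The maximum is positive,
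so the nodes $x_k=\zeta_{j_k}$ are distinct. Let $L_1,\dots,L_d$ be their
Lagrange polynomials. Then $u(\zeta)=\sum_ku(x_k)L_k(\zeta)$, and exchanging
$j_k$ for $j$ shows that
\begin{equation}\label{fekete}
D_j\,|L_k(\zeta_j)|\quad\leq\quad D_{j_k}\qquad\text{for all $j$ and $k$.}
\end{equation}

Take a smallest closed disc that contains at least $d/10$ nodes, with center
$z_0$ and radius $\rho_0>0$. The concentric disc of radius $2\rho_0$ is covered
by nine squares of side $4\rho_0/3$, each of which lies in a disc of radius less
than $\rho_0$. It therefore contains fewer than $0.9\,d$ nodes. By the
pigeonhole principle, there are radii $\rho_0\leq\rho_1<\rho_2\leq2\rho_0$, with
$\rho_2/\rho_1=2^{1/q}$, such that at most $d/q$ nodes satisfy
$\rho_1<|x_k-z_0|<\rho_2$. Let $n_1$ be the number of nodes with
$|x_k-z_0|<\rho_2$, and let $n_2$ be the number with $|x_k-z_0|>\rho_1$. Then
$n_1,n_2\leq0.9\,d$ and $n_1+n_2\leq d+d/q$, so that $d_l=n_l+h$ satisfies
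\eqref{split.1}. Let $\cJ_1$ consist of those $j$ with
$|\zeta_j-z_0|\leq\sqrt{\rho_1\rho_2}$, and let $\cJ_2$ consist of the others.

\medskip\noindent
\emph{Step 2: The two curves.}
Define
\begin{align*}
e_{1k}(\zeta)&=\left(\frac{\zeta-z_0}{x_k-z_0}\right)^h
&&\text{if }|x_k-z_0|\geq\rho_2,\\
e_{2k}(\zeta)&=\left(\frac{x_k-z_0}{\zeta-z_0}\right)^h
&&\text{if }|x_k-z_0|\leq\rho_1,
\end{align*}
and let $e_{lk}=0$ in the remaining cases. For $j\in\cJ_l$ we then have
$|e_{lk}(\zeta_j)|\leq\eta$, where $\eta=2^{-h/(2q)}$. Put
$$
\tilde u_l(\zeta)\quad=\quad\sum_{k=1}^du(x_k)L_k(\zeta)\left(1-e_{lk}(\zeta)\right).
$$
Both $\tilde u_1(\zeta)$ and $(\zeta-z_0)^h\tilde u_2(\zeta)$ are polynomials of
degree less than $d+h$. The first vanishes at the $d-n_1$ nodes with
$|x_k-z_0|\geq\rho_2$, and the second vanishes at the $d-n_2$ nodes with
$|x_k-z_0|\leq\rho_1$. Hence $\tilde u_l=g_lu_l$, where $g_l$ is a scalar
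function and $u_l$ is a polynomial map of degree less than $d_l$. For
$j\in\cJ_l$, set $\tilde v_j=\overline{g_l(\zeta_j)}\,v_j$. Then $\tilde X$ is
the matrix obtained from \eqref{model} when $u(\zeta_j)$ is replaced by
$\tilde u_l(\zeta_j)$ for $j\in\cJ_l$.

Let $Q_0$ be the $J\times J$ matrix whose entry $(j_k,j)$ is
$-L_k(\zeta_j)e_{lk}(\zeta_j)$ for $j\in\cJ_l$, and whose other rows vanish. With
$Q=\diag(Q_0,\overline{Q_0})$ and $t\in\R$, we have
$$
X(t)\ :=\ X+t(\tilde X-X)\ =\ A+U(I+tQ)\Xi V^* .
$$
In particular, $\rank(X(t)-X)\leq2d$, and Lemma~\ref{rank} gives
$|\Phi(X)-\Phi(\tilde X)|\leq2d$. By \eqref{fekete}, the entries of $D^{-1}QD$
have modulus at most $\eta$. Lemma~\ref{full}, applied to
$T=(I+tD^{-1}QD)\Xi$, therefore yields
\begin{equation}\label{upper}
\Delta(X(t))\quad\leq\quad e^{16d\Lambda}\Delta_*
\qquad\text{for }|t|\leq1/\eta .
\end{equation}

\medskip\noindent
\emph{Step 3: A lower bound for $\Delta(X)$.}
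Let $T_*$ be a diagonal matrix at which the maximum $\Delta_*$ is attained. For
diagonal $T$, let $P(T)$ be the inner product of the vectors of all minors of
$A+UTV^*$ and of $A+UT_*V^*$, divided by $\sqrt{\Delta_*}$. Then
$|P(T)|^2\leq\Delta(A+UTV^*)$ and $P(T_*)=\sqrt{\Delta_*}$. Each entry of $T$
multiplies a matrix of rank at most one, so $P$ is affine in that entry. The
total degree of $P$ is at most $2d$, because $\rank U\leq2d$.

Write $T=\frac12\diag(a+\ii b,a-\ii b)$ with $a,b\in\C^J$, and regard $P$ as a
polynomial in $(a,b)$. It has degree at most $2$ in each variable. At $T_*$ all
variables have modulus at most $2$, so that
$\sqrt{\Delta_*}\leq(4J+2)^{2d}\|P\|$. The matrix $\Xi$ corresponds to
$(a,b)=(\re\xi,\im\xi)$. Lemma~\ref{small} thus gives
$\E\Delta(X)^{-1/8}\leq e^{Cd\Lambda}\Delta_*^{-1/8}$. By Markov's inequality
and \eqref{upper}, for each $s\geq d\Lambda$ we have
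\begin{equation}\label{good}
\max_{|t|\leq1/\eta}\Delta(X(t))\quad\leq\quad e^{Cs}\Delta(X)
\end{equation}
with probability at least $1-e^{-s}$.

\medskip\noindent
\emph{Step 4: From determinants to eigenvalue counts.}
Assume that \eqref{good} holds. Put $z=1+\ii\kappa$ and
$$
\chi(t)\ =\ \det\left(zI-X(t)'X(t)\right)
\ =\ \det\begin{pmatrix}I&X(t)\\X(t)'&zI\end{pmatrix}.
$$
This is a polynomial of degree at most $4d$ without real roots. Since
$\pi\varphi(x)=\arg(z-x)$, the function $\pi\Phi(X(t))$ is a continuous branch
of $\arg\chi(t)$.

We have $\log|\chi(t)|=\log\Delta(X(t))+\tr\psi(X(t)'X(t))$, where
$\psi(x)=\log(|z-x|/(1+x))$ for $x\geq0$ and $\psi(x)=\psi(0)$ for $x<0$. In
terms of $y=1/(1+x)\in(0,1]$, we have $e^{2\psi}=(1-2y)^2+\kappa^2y^2$. This is
a convex function of $y$ with values in $[\kappa^2/5,2]$, so that
$V_\psi\leq\log(10/\kappa^2)\leq2\Lambda$. Lemma~\ref{rank} and \eqref{good} now
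give
\begin{equation}\label{growth}
\log|\chi(t)/\chi(0)|\quad\leq\quad Cs\qquad\text{for }-1/\eta\leq t\leq1/\eta .
\end{equation}

Any $t_0\in\C$ can be written as $(w+w^{-1})/(2\eta)$ with $|w|\geq1$, and the
mean of $\log|t-t_0|$ under the arcsine law on $[-1/\eta,1/\eta]$ then equals
$\log(|w|/(2\eta))$. This is at least $\log\max(1/\eta,|t_0|)-\log2$. Let
$t_1,t_2,\dots$ be the roots of $\chi$, listed with multiplicity. Averaging
\eqref{growth} under the arcsine law, we find that
$$
\sum_i\log^+\frac{1}{\eta|t_i|}\quad\leq\quad Cs+4d\log2\quad\leq\quad Cs .
$$
So at most $Cs/\log(1/\eta)$ roots have modulus at most $\eta^{-1/2}$. As $t$
runs from $0$ to $1$, each of these roots changes $\arg\chi(t)$ by at most
$\pi$, and each other root changes it by at most $\arcsin\sqrt\eta$.
Consequently,
$$
|\Phi(X)-\Phi(\tilde X)|\ \leq\ \frac{Cs}{\log(1/\eta)}+2d\sqrt\eta
\ \leq\ \frac{Cs}{\log(1/\eta)}\ \leq\ \frac{Csq}{h},
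$$
which proves \eqref{split.2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{curve}]
Fix $m$, $n$, $J$, $K$ and $\kappa$, and hence $\Lambda\geq1$. Let $b(x)$ be the
supremum of the ratio $\tau(\Phi(X))/\sqrt{d\Lambda}$ over all $d\leq\Lambda x$
and all matrices \eqref{model} with $\deg u<d$, with at most $J$ summands, and
with arbitrary $A$. We must show that $b$ is bounded by a universal constant.
Put $x_k=40^{10}(20/19)^k$. Since $|\Phi(X)-\Phi(A)|\leq2d$, we have
$b(x_0)\leq C$.

Consider such a matrix with $d\leq\Lambda x_{k+1}$. If the points $\zeta_j$ take
fewer than $d$ distinct values, we can replace $u$ by an interpolating
polynomial and decrease $d$, which only increases the ratio. If
$d\leq\Lambda x_k$, the ratio is at most $b(x_k)$. We may thus assume that
$d>\Lambda x_k$ and that Proposition~\ref{split} applies. Set
$y=(d/\Lambda)^{1/10}$, so that $y\geq x_k^{1/10}\geq40$, and choose
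$$
q=\lceil y\rceil,\qquad h=\lceil d/y\rceil,\qquad s=d\Lambda y^2 .
$$
Then $q\leq2y$ and $h\leq2d/y$. By \eqref{split.1}, we have
$d_1,d_2\leq0.95\,d\leq\Lambda x_k$ and $d_1+d_2\leq d(1+5/y)$.

The matrices $X_1$ and $X_2$ are independent. If $X_2$ is held fixed, then
$\tilde X$ is of the form \eqref{model}, with $A+X_2$ in place of $A$ and $d_1$
in place of $d$. The same is true with the indices exchanged. Hence
\eqref{tensor} gives
$$
\tau(\Phi(\tilde X))\ \leq\ b(x_k)\sqrt{(d_1+d_2)\Lambda}
\ \leq\ b(x_k)(1+3/y)\sqrt{d\Lambda}.
$$
By \eqref{rare} and \eqref{split.2},
$$
\tau\left(\Phi(X)-\Phi(\tilde X)\right)
\ \leq\ C\left(\frac{sq}{h}+\frac{d}{\sqrt s}\right)
\ \leq\ C\Lambda y^4\ =\ \frac{C\sqrt{d\Lambda}}{y}.
$$
Adding the two bounds, we obtain
$1+b(x_{k+1})\leq(1+b(x_k))(1+Cx_k^{-1/10})$. As $x_k$ grows geometrically, the
product of the last factors over all $k$ converges, and $b$ is bounded.
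\end{proof}

For the remaining proofs, fix
$$
\delta=1/(2mn^2),\qquad\kappa=\delta^2,\qquad\tau_0=\sqrt{m\log(2mn)},
$$
and define $\Phi$ by \eqref{phi} with this value of $\kappa$.

\begin{proposition}\label{gauss}
Let $Y$ and $\Psi$ be as in Theorem~\ref{main}, with $\E Y=0$. Then
$\tau(\Phi(A+\Psi Y))\leq C\tau_0$ for every fixed real $m\times n$ matrix $A$.
\end{proposition}

\begin{proof}
Let $\Gamma(t)=\E Y_{s+t}Y_s'$; we may assume that $\Gamma(0)\neq0$. There is a
measure $\mu$ on the unit circle, with nonnegative definite matrices as values,
such that $\Gamma(t)=\int\zeta^t\mu(d\zeta)$; see~\citep[Section~11.8]{BD}.
Hence the point $(\Gamma(t)/\tr\Gamma(0))_{0\leq t<m}$ of $\R^{mn^2}$ lies in
the convex hull of the compact set of all points
$(\re(\zeta^tvv^*))_{0\leq t<m}$, where $|\zeta|=1$ and $v$ is a unit vector in
$\C^n$. By Carath\'eodory's theorem, we can write
$\Gamma(t)=\sum_{j=1}^J\re(\zeta_j^tv_jv_j^*)$ for $0\leq t<m$, with
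$J=mn^2+1$, $|\zeta_j|=1$ and $v_j\in\C^n$. Comparing covariances, we see that
$A+\Psi Y$ has the same law as
$$
X\ =\ A+\re\sum_{j=1}^Jg_j\,u(\zeta_j)\,v_j',\qquad\text{where}\quad
u(\zeta)=\Psi\,(1,\zeta,\dots,\zeta^{m-1})',
$$
and where the real and imaginary parts of the $g_j$ are independent and standard
normal.

Let $K=\sqrt{2m+2\log(4J)}$. Whenever one of these $2J$ variables exceeds $K$ in
absolute value, replace it by an independent standard normal variable
conditioned to lie in $[-K,K]$. Call the resulting matrix $\hat X$. Then
$\P(\hat X\neq X)\leq e^{-m}$, and $|\Phi(X)-\Phi(\hat X)|\leq m$ by
Lemma~\ref{rank}. So \eqref{rare} gives
$\tau(\Phi(X)-\Phi(\hat X))\leq C\sqrt m$. After division by $K$, the new
variables are independent, lie in $[-1,1]$, and have densities bounded by $K$.
Theorem~\ref{curve} applies to $\hat X$, with $d=m$ and with $K\bar v_j$ in
place of $v_j$. Since $\log(4JK/\kappa)\leq C\log(2mn)$, it gives
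$\tau(\Phi(\hat X))\leq C\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $N$ be the number of eigenvalues of $S$ in $(\lambda,\infty)$, or the number
in $[\lambda,\infty)$. We first show that
\begin{equation}\label{count}
\tau(N)\quad\leq\quad C\tau_0 .
\end{equation}
Since $\E X$ has rank at most one, Lemma~\ref{rank} allows us to assume that
$\E Y=0$. If $\lambda\leq0$, then $N$ is constant or is a monotone limit of
counts with $\lambda>0$. If $\lambda>0$, we can rescale the process so that
$m\lambda=1$.

We have $\varphi(x)\leq\delta$ for $x\leq1-\delta$, and
$\varphi(x)\geq1-\delta$ for $x\geq1+\delta$. Writing
$\Phi_\pm=\Phi(\sqrt{1\pm\delta}\,X)$, we thus get
\begin{equation}\label{sandwich}
\Phi_--1\quad\leq\quad N\quad\leq\quad\Phi_++1 .
\end{equation}
The matrix $X$ is a linear image of a standard normal vector of dimension $mn$.
The Kullback--Leibler divergence between the laws of $\sqrt{1+\delta}\,X$ and
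$\sqrt{1-\delta}\,X$ is therefore at most $Cmn\delta^2$. Pinsker's inequality,
the bound $0\leq\Phi\leq n$, and Proposition~\ref{gauss} give
\begin{equation}\label{two}
\E\Phi_+-\E\Phi_-\leq C\qquad\text{and}\qquad\tau(\Phi_\pm)\leq C\tau_0 .
\end{equation}
By \eqref{sandwich} and \eqref{two}, we have
$\P(|N-\E\Phi_-|\geq C+t)\leq4\exp[-ct^2/\tau_0^2]$ for all $t>0$. This implies
\eqref{count}.

If $f$ is bounded and nondecreasing, then $nF_S(f)-n\inf f$ is the integral,
over $y\in(\inf f,\sup f)$, of the number of eigenvalues of $S$ in the half-line
$\{f>y\}$. Hence $\tau(nF_S(f))\leq C\tau_0V_f$. The Jordan decomposition
extends this bound to every $f$ of bounded variation, and (i) follows.

For (ii), let $k=\lceil2/\epsilon\rceil$, and let $\lambda_j$ be a
$(j/k)$-quantile of $\E F_S$, $1\leq j<k$. By monotonicity,
$\|F_S-\E F_S\|_\infty\geq\epsilon$ implies that $|F_S-\E F_S|$ is at least
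$\epsilon/2$ either at some $\lambda_j$ or in the left-hand limit at some
$\lambda_j$. These are at most $4/\epsilon$ events, and (i) applies to each of
them with $V_f=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{linear}]
For (ii), it suffices to establish \eqref{two} with constants that depend only
on $\sigma$; the rest of the preceding proof then applies, since rescaling $X$
only rescales the $B_j$. Both \eqref{two} and the bound in (i) are preserved
when $X$ converges in $L^2$. We may therefore assume that only finitely many
$B_j$ are nonzero. Write $X=\mathcal T(Z)=\sum_sT_sZ_s$, where $T_sz$ is the
matrix with rows $(B_{t-s}z)'$, $t=1,\dots,m$.

To prove (i), let $L=1$, $g(x)=f(x^2)$ and $\Theta(X)=nF_S(f)$. Up to an
additive constant, $\Theta(X)$ equals $\frac12\tr g(\mathcal X/\sqrt m)$, where
$\mathcal X=\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$. Its
gradient $W(X)$ is the upper right block of
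$m^{-1/2}\dot g(\mathcal X/\sqrt m)$, where $\dot g$ is the derivative of $g$.
A Lipschitz function keeps its Lipschitz constant when it is applied to
symmetric matrices with the Frobenius norm. Hence
$$
\|W(X)\|\leq m^{-1/2},\qquad\qquad
\|W(X)-W(\tilde X)\|_F\leq\|X-\tilde X\|_F/m .
$$
Put $\beta_s=\sum_{t=1}^m\|B_{t-s}\|_F^2$. Then $\beta_s\leq n$ and
$\sum_s\beta_s\leq mn$. Moreover, $\|T_s\|^2\leq\beta_s$, and
$\E\|T_sZ_s\|_F^4\leq K^4\beta_s^2$ by Minkowski's inequality. The matrix
$X_{(s)}=X-T_sZ_s$ is independent of $Z_s$, so Taylor's formula at $X_{(s)}$
gives
\begin{align*}
\E\left(\Theta(X)-\Theta(X_{(s)})\right)^2
&\ \leq\ 2K^2\,\E\|T_s^*W(X_{(s)})\|^2+K^4\beta_s^2/(2m^2)\\
&\ \leq\ 4K^2\,\E\|T_s^*W(X)\|^2+5K^4\beta_s^2/m^2 .
\end{align*}
Let $W_1',\dots,W_m'$ be the rows of $W=W(X)$. The sequence
$T_s^*W=\sum_tB_{t-s}'W_t$ has the Fourier transform
$(\sum_jB_j'e^{-\ii j\omega})(\sum_tW_te^{\ii t\omega})$, and the second factor
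has length at most $\sqrt m\,\|W\|\leq1$. By Parseval's identity,
$\sum_s\|T_s^*W\|^2\leq\sum_j\|B_j\|_F^2\leq n$. The Efron--Stein inequality now
yields $\Var\Theta(X)\leq4K^2n+5K^4n^2/m$, which proves (i).

To prove (ii), put $a=\sigma/\sqrt2$ and represent the innovations as
$Z=\tilde Z+aG_2$, where $\tilde Z=R+aG_1$ and where $G_1$ and $G_2$ are
independent standard normal arrays. The rows of $\mathcal T(aG_2)$ come from a
centered stationary Gaussian process. So for every fixed value of $\tilde Z$,
Proposition~\ref{gauss} bounds $\tau(\Phi_\pm)$ by $C\tau_0$. Gaussian
integration by parts shows that $H(z)=\E(\Phi_\pm\mid\tilde Z=z)$ has the
gradient $a^{-1}\E(G_2\Phi_\pm\mid\tilde Z=z)$. By the Cauchy--Schwarz
inequality, its length is at most $a^{-1}$ times the conditional standard
deviation of $\Phi_\pm$, and hence at most $C\tau_0/a$.

The convolution of a law on $[-1,1]$ with $N(0,a^2)$ satisfies a logarithmic
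Sobolev inequality whose constant depends only on $a$; see~\citep{BGMZ}.
Tensorization and the Herbst argument therefore give
$\tau(H(\tilde Z))\leq C_\sigma\tau_0$. Together with the conditional bound,
this shows that $\tau(\Phi_\pm)\leq C_\sigma\tau_0$.

Finally, $X$ is a linear function of $\Pi Z$, where $\Pi$ is an orthogonal
projection of rank at most $mn$. Given $R$, the Kullback--Leibler divergence
between the laws of $\sqrt{1+\delta}\,\Pi Z$ and $\sqrt{1-\delta}\,\Pi Z$ is at
most $C\delta^2(mn+\|\Pi R\|^2/\sigma^2)$. The entries of $R$ are independent
and centered, so that $\E\|\Pi R\|^2\leq mn$. Pinsker's inequality gives
$\E\Phi_+-\E\Phi_-\leq C_\sigma$, and \eqref{two} follows.
\end{proof}

\end{appendix}

\end{document}
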